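\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,xspace}
\usepackage[shortlabels]{enumitem}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\MINARES}{\textsc{MinAres}\xspace}
\newcommand{\MINRES}{\textsc{Minres}\xspace}
\newcommand{\CGM}{\textsc{Cg}\xspace}
\newcommand{\CAR}{\textsc{cAr}\xspace}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\xstar}{x^{\star}}
\newcommand{\rstar}{r^{\star}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle_{(p)}}
\newcommand{\bmat}[1]{\begin{bmatrix} #1 \end{bmatrix}}
\DeclareMathOperator{\Span}{span}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\law}{law}

\title{\MINARES: Monotonicity and Error Growth on\\ Symmetric Indefinite Systems}
\author{Claude}
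\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\MINARES solves a symmetric system $Ax \approx b$ by minimizing $\norm{Ar_k}$ over
Krylov subspaces. Montoison, Orban and Saunders proved that its error decreases
monotonically when $A$ is positive definite. We extend their result, in exact
arithmetic, to every real symmetric $A$, whether indefinite or singular. Let $\eps_k$
be the error with respect to the nearest least-squares solution, and let $g_4$ be the
Taylor polynomial of degree four of the exponential. We prove that
$\min_\gamma \eps_k^T g_4(\gamma A)\eps_k$ decreases monotonically. This quantity lies
between $0.27\norm{\eps_k}^2$ and $\norm{\eps_k}^2$, and it has analogues for the
$|A|$-norm of the error and for the residual. The norm $\norm{\eps_k}$ itself may grow,
but by a factor of at most $1.285$ in one iteration and at most $1.55$ in any number of
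iterations. These factors cannot be replaced by $1.2848$ and $1.48$. We also find the
best constant in a lower bound for the inner product of two errors, and show that the
monotonicity of $\norm{x_k}$ does not extend, even up to a constant factor.
\end{abstract}

\section{Introduction}

Let $A$ be a real symmetric matrix of order $n$, and consider the problems
\begin{alignat}{2}
  & \text{Consistent systems:}   && \quad Ax = b,            \label{eq:consistent} \\
  & \text{Inconsistent systems:} && \quad \min \norm{Ax-b}.  \label{eq:ls}
\end{alignat}
In both cases the solution of least norm is $\xstar = A^\dagger b$. The solver \MINARES
of Montoison, Orban and Saunders \cite{MOS} starts from $x_0=0$ and chooses $x_k$ in the
Krylov subspace $\mathcal K_k(A,b)$ to minimize $\norm{Ar_k}$, where $r_k = b-Ax_k$.
We study the error
\[
  \eps_k := A^\dagger r_k .
\]
For \eqref{eq:consistent} this is $\xstar-x_k$. For \eqref{eq:ls} it is the vector from
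$x_k$ to the nearest least-squares solution.

When $A$ is positive definite, $\norm{\xstar-x_k}$, $\norm{\xstar-x_k}_A$ and
$\norm{r_k}$ decrease monotonically and $\norm{x_k}$ increases \cite[sec.~6]{MOS}. The
proof uses sign properties of an equivalent conjugate direction method, \CAR. It follows
the analyses of \CGM by Hestenes and Stiefel \cite{HS} and of \MINRES by Fong and
Saunders \cite{FS}. However, \MINARES is also meant for indefinite systems, and there the
theorem fails. With $A=\operatorname{diag}(-1,2)$ and $b=(1,1)$ we have
$x_1=\frac{7}{17}b$, and both the residual and the error are larger than at $x_0$.
The minimization property alone gives only
$\norm{\eps_k}\le \operatorname{cond}(A)^2\norm{\eps_j}$ for $j\le k$.

Liu and Roosta \cite{LR} obtain monotonicity properties of \MINRES for any symmetric
$A$, valid until a direction of nonpositive curvature is detected. Du, Fan and Wang
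\cite{DFW} extend \MINARES to range-symmetric matrices and identify its final iterate.
Chen and Persson \cite{CP} compare the Euclidean error of \CGM with the smallest error
available in the Krylov subspace, and show that such a comparison must involve the
condition number. We know of no earlier bound on the growth of the \MINARES error on
indefinite systems that is independent of the condition number.

We show that for every symmetric $A$, and through all iterations, \MINARES monotonically
decreases
\begin{equation}\label{eq:E4}
  \min_{\gamma\in\R}\ \eps_k^T\Bigl(I+\gamma A+\tfrac12\gamma^2A^2
     +\tfrac16\gamma^3A^3+\tfrac1{24}\gamma^4A^4\Bigr)\eps_k ,
\end{equation}
which is equivalent to $\norm{\eps_k}^2$ up to an absolute constant. This is one case of
Theorem~\ref{thm:monotone}, which covers a scale of norms and includes the three
decreasing norms of \cite{MOS} when $A$ is positive definite. For the Euclidean error we
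then prove
\begin{equation}\label{eq:headline}
  \norm{\eps_{k+1}}\le 1.285\,\norm{\eps_k},
  \qquad
  \norm{\eps_k}\le 1.55\,\norm{\eps_j}\quad (j\le k).
\end{equation}
The first constant cannot be lowered to $1.2848$, nor the second to $1.48$
(Theorem~\ref{thm:growth}). For each $d$, the best constant over $d$ iterations is the
supremum of an explicit rational function (Theorem~\ref{thm:reduction}). The fourth
property in \cite{MOS}, the increase of $\norm{x_k}$, is lost completely
(Theorem~\ref{thm:xk}).

The main step is to read a Wronskian identity for the residual polynomials as an identity
between distributions of sums of exponential random variables. Jensen's inequality then
replaces the sign arguments. The use of exponential variables to expose positivity comes
from work on Hunter's theorem for complete homogeneous symmetric polynomials
\cite{Hunter,BCG,BP}.

\subsection{Notation}

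Arithmetic is exact throughout. We write $\norm{v}$ for the Euclidean norm, $A^\dagger$
for the pseudoinverse, $|A|=(A^2)^{1/2}$, $\rstar=b-A\xstar$, and
$\mathcal K_k(A,b)=\Span\{b,\dots,A^{k-1}b\}$. We assume $Ab\neq0$, since otherwise
$x_0=\xstar$. With $m=\dim\mathcal K_n(A,Ab)$, the iterates $x_0,\dots,x_m$ are unique,
and $x_m$ is the first with $Ar_k=0$. All iteration indices lie in $\{0,\dots,m\}$.
For $u,v\in\range(A)$ and real $p$, let
\[
  \ip{u}{v}=u^T|A|^{4-p}v, \qquad \norm{v}_{(p)}^2=\ip{v}{v},
\]
where powers of $|A|$ are taken on $\range(A)$. Thus
\[
  \norm{\eps_k}_{(0)}=\norm{Ar_k},\quad
  \norm{\eps_k}_{(2)}=\norm{r_k-\rstar},\quad
  \norm{\eps_k}_{(3)}=\norm{\eps_k}_{|A|},\quad
  \norm{\eps_k}_{(4)}=\norm{\eps_k}.
\]
The random variables $X,X_0,X_1,\dots$ are independent, with density $e^{-y}$ on $y>0$.
The distribution of a random variable $Y$ is $\law(Y)$, and $*$ denotes convolution.
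Proofs are collected in Appendix~\ref{app:proofs}.

\section{Applications}

\subsection{Stopping rules}

By \eqref{eq:headline}, an error bound that holds at one iteration holds at all later
iterations after multiplication by $1.55$. Little accuracy can therefore be lost by
stopping late. Also, because $\eps_0=\xstar$,
\[
  \norm{r_k-\rstar}^2=\eps_k^TAr_k\le 1.55\,\norm{\xstar}\,\norm{Ar_k}.
\]
Thus for any symmetric $A$, a test on $\norm{Ar_k}$ and a bound on $\norm{\xstar}$
control the distance from $r_k$ to the null vector $\rstar$. No estimate of the smallest
nonzero eigenvalue is needed.

\subsection{Other minimum residual methods}

Let $A$ be symmetric and nonsingular. The method that minimizes $\norm{|A|^\alpha r_k}$
over $\mathcal K_k(A,b)$ has the same residual polynomials as \MINARES with right-hand
side $|A|^{\alpha-1}b$. Theorem~\ref{thm:monotone} therefore gives it a monotonic
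quantity equivalent to $\norm{|A|^\beta r_k}^2$ for each $\beta\le\alpha-\frac12$. The
equivalence constant depends only on $\alpha-\beta$.

\section{Symmetric systems}

\subsection{Residual polynomials}

We use the standard polynomial description of minimum residual methods
\cite{Fischer,Hanke}. Let $s_k=Ar_k$ and $\rho_k=\norm{s_k}^2$. The vector $s_0=Ab$ has
nonzero components in exactly $m$ eigenspaces of $A$. We call the corresponding
eigenvalues $\lambda_0,\dots,\lambda_{m-1}$ the \emph{nodes}, and the squared norms
$\nu_0,\dots,\nu_{m-1}$ of the components the \emph{weights}. The nodes are distinct and
nonzero. We write $\int f\,d\nu=\sum_i\nu_if(\lambda_i)$. Any positive weights on distinct
nonzero nodes can occur: take $A=\operatorname{diag}(\lambda_i)$ and
$b_i=\sqrt{\nu_i}/\lambda_i$.

We have $r_k=q_k(A)b$, where $q_k$ is the unique minimizer of $\int q^2d\nu$ subject to
$\deg q\le k$ and $q(0)=1$. The normal equations are $\int\lambda^iq_k\,d\nu=0$ for
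$1\le i\le k$. They imply
\begin{equation}\label{eq:kernel}
  \int f q_k\,d\nu=\rho_kf(0) \qquad (\deg f\le k).
\end{equation}
In geometric terms, $s_0-s_k$ is the orthogonal projection of $s_0$ onto the
$k$-dimensional space
\[
  \mathcal L_k=\Span\{As_0,\dots,A^ks_0\}.
\]
Since $\eps_k=(A^\dagger)^2s_k$, any function $f$ satisfies
\begin{equation}\label{eq:spectral}
  \ip{\eps_j}{f(A)\eps_k}=\int|\lambda|^{-p}f\,q_jq_k\,d\nu .
\end{equation}
We also define
\[
  t_k:=-q_k'(0).
\]
For positive definite $A$, this number is a familiar measure of the progress of the
iteration \cite{Hanke}, comparable to time in a gradient flow \cite{HRS}. For indefinite
$A$ it need not be positive or increasing.

\subsection{The next-to-last iteration}

Iteration $m-1$ can be described by Lagrange interpolation, as in \cite{Greenbaum,LT}.
For distinct nonzero $\lambda_0,\dots,\lambda_d$, let
\begin{equation}\label{eq:ell}
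  \ell_i=\prod_{l\ne i}\frac{\lambda_l}{\lambda_l-\lambda_i}, \qquad 0\le i\le d.
\end{equation}

\begin{lemma}\label{lem:lagrange}
Let $m=d+1$ and $\omega_i=\ell_i^2/\nu_i$. Then $\rho_d=1$ if and only if
$\sum_i\omega_i=1$, and in that case
\[
  \norm{\eps_0}_{(p)}^2=\sum_i\frac{\ell_i^2}{\omega_i|\lambda_i|^{p}},\qquad
  \ip{\eps_0}{\eps_d}=\sum_i\frac{\ell_i}{|\lambda_i|^{p}},\qquad
  \norm{\eps_d}_{(p)}^2=\sum_i\frac{\omega_i}{|\lambda_i|^{p}} .
\]
Moreover, $\sum_i\ell_i\law(X/\lambda_i)=\law\bigl(\sum_iX_i/\lambda_i\bigr)$.
\end{lemma}

\section{Derivation of monotonic quantities}

\subsection{Ratios of residual polynomials}

The zeros of $q_k$ are harmonic Ritz values \cite{PPV}. We need their interlacing in the
following form, which remains valid when the iteration stagnates.

\begin{lemma}\label{lem:ratio}
For $1\le k\le m$, $q_k$ has only real zeros, and there is a real random variable $T_k$
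with finitely many values such that
\[
  h_k(z):=\frac{q_{k-1}(z)}{q_k(z)}=\E\,\frac1{1-zT_k},
  \qquad \E\,T_k=t_k-t_{k-1}.
\]
If $A$ is positive semidefinite, then $T_k>0$.
\end{lemma}

\subsection{A convolution recurrence}

With $T_k$ independent of $X$, define measures on $\R$ by
\begin{equation}\label{eq:mu}
  \eta_k=\law(T_kX),\qquad
  \mu_{j,k}=\sum_i\nu_i\,q_j(\lambda_i)\,q_k(\lambda_i)\,\law(X/\lambda_i).
\end{equation}
Then $\eta_k$ is a probability measure with mean $t_k-t_{k-1}$, and $\mu_{k,k}$ is a
nonnegative measure of mass $\rho_k$.

\begin{lemma}\label{lem:convolution}
For $0\le j<k\le m$,
\begin{subequations}
\begin{align}
  \mu_{j,k}     &= \mu_{k,k}*\eta_{j+1}*\dots*\eta_k, \label{eq:cross}\\
  \mu_{k-1,k-1} &= \mu_{k,k}*\eta_k*\eta_k+(\rho_{k-1}-\rho_k)\,\eta_k. \label{eq:step}
\end{align}
\end{subequations}
\end{lemma}

The Fourier transform of \eqref{eq:step} is a version of the classical Wronskian identity
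for orthogonal polynomials and their Cauchy transforms. The advantage of the form
\eqref{eq:step} is that every term is nonnegative, whatever the signs of the eigenvalues.

\subsection{Definition of $g_p$}

For $p\ge1$ and $y\in\R$, let
\begin{equation}\label{eq:gp}
  g_p(y)=\frac{\E\,|X+y|^p}{\Gamma(p+1)},\qquad \kappa_p=\min_{y\in\R}g_p(y).
\end{equation}

\begin{lemma}\label{lem:gp}
For $p\ge1$, the following properties hold:
\begin{enumerate}[(a)]
\item $g_p(0)=1$, and $g_p(y)\ge1$ for $y\ge0$;
\item $g_p(y)=\sum_{i=0}^py^i/i!$ if $p$ is an even integer;
\item $\kappa_p=g_p(-\gamma_p)=\gamma_p^p/\Gamma(p+1)>0$, where $\gamma_p>0$ solves
      $\int_0^{\gamma_p}y^{p-1}e^y\,dy=\Gamma(p)$;
\item $\kappa_2=\frac12$, $\kappa_3>0.366$ and $\kappa_4>0.2703$.
\end{enumerate}
\end{lemma}

For $v\in\range(A)$ we define
\[
  E_p(v)=\min_{\gamma\in\R}\ \ip{v}{g_p(\gamma A)v}.
\]
From $g_p\ge\kappa_p$ and the choice $\gamma=0$ we obtain
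\begin{equation}\label{eq:equiv}
  \kappa_p\norm{v}_{(p)}^2\le E_p(v)\le\norm{v}_{(p)}^2 .
\end{equation}

\subsection{Monotonicity}

\begin{theorem}\label{thm:monotone}
For \MINARES applied to any real symmetric system, consistent or not, the following
properties hold for all $p\ge1$ and $0\le j\le k\le m$:
\begin{enumerate}[(a)]
\item for every $\gamma\in\R$,
      \[
        \ip{\eps_k}{g_p\bigl((\gamma+2t_k-2t_j)A\bigr)\eps_k}
        \le\ip{\eps_j}{g_p(\gamma A)\eps_j};
      \]
\item $E_p(\eps_k)\le E_p(\eps_j)$, with strict inequality unless $x_k=x_j$;
\item $\norm{\eps_k}_{(p)}\le\kappa_p^{-1/2}\norm{\eps_j}_{(p)}$;
\item $\norm{\eps_k}_{(p)}\le\norm{\eps_j}_{(p)}$ if $(t_k-t_j)A$ is positive
      semidefinite, and in particular if $A$ is positive semidefinite.
\end{enumerate}
\end{theorem}

Part (d) with $p=2,3,4$ recovers the three decreasing norms of \cite{MOS}. Part (b) with
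$p=4$ is the monotonicity of \eqref{eq:E4}. With $p=2$ the minimization over $\gamma$ is
explicit, and we find that the computable quantity
\[
  E_2(\eps_k)+\norm{\rstar}^2=\norm{r_k}^2-\frac{(r_k^TAr_k)^2}{2\norm{Ar_k}^2}
  \qquad (k<m)
\]
decreases monotonically for every symmetric $A$. Part (c) with $p=3$ gives
$\norm{\eps_k}_{|A|}\le1.653\norm{\eps_j}_{|A|}$. We do not claim that the factors in (c)
are optimal, and we improve the one for $p=4$ in section~\ref{sec:growth}.

\subsection{Inner products of errors}

For positive definite $A$, the sign properties of \CAR in \cite[sec.~6]{MOS} imply
$\eps_j^T\eps_k\ge\norm{\eps_k}^2$ for $j\le k$. For general $A$, two nonzero errors still
form an acute angle, and we can determine the best constant.

\begin{theorem}\label{thm:inner}
For \MINARES applied to any real symmetric system, $p\ge1$ and $0\le j\le k\le m$,
\[
  \ip{\eps_j}{\eps_k}\ \ge\ \ip{\eps_k}{g_p\bigl((t_k-t_j)A\bigr)\eps_k}
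  \ \ge\ \kappa_p\norm{\eps_k}_{(p)}^2 .
\]
For each $p\ge1$, $\kappa_p$ is the largest constant $\kappa$ such that
$\ip{\eps_j}{\eps_k}\ge\kappa\norm{\eps_k}_{(p)}^2$ for all such systems and all $j\le k$.
\end{theorem}

\section{Growth of the Euclidean norms}\label{sec:growth}

For $d\ge1$, let
\[
  C_d=\sup\frac{\norm{\eps_{j+d}}}{\norm{\eps_j}},
\]
where the supremum is over all $n$, all symmetric $A\in\R^{n\times n}$, all $b$, and all
$j\ge0$ with $j+d\le m$.

\subsection{Reduction to order $d+1$}

The supremum is unchanged if we consider only $j=0$ and diagonal matrices of order $d+1$.

\begin{theorem}\label{thm:reduction}
For every $d\ge1$,
\begin{equation}\label{eq:Cd}
  C_d^2=\sup\ \frac{\sum_{i=0}^d\omega_i\lambda_i^{-4}}
                   {\sum_{i=0}^d\ell_i^2\lambda_i^{-4}/\omega_i},
\end{equation}
where the supremum is over distinct nonzero real $\lambda_i$ and positive $\omega_i$ with
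sum $1$, and $\ell_i$ is given by \eqref{eq:ell}. Moreover, $C_d\le C_{d+1}$.
\end{theorem}

\subsection{Bounding $\norm{\eps_k}$}

Estimating \eqref{eq:Cd} from both sides gives \eqref{eq:headline} and shows that its
constants are nearly optimal.

\begin{theorem}\label{thm:growth}
The growth factors of \MINARES on real symmetric systems satisfy
\[
  1.2848<C_1<1.285,\qquad 1.48<\sup_{d\ge1}C_d\le1.55 .
\]
\end{theorem}

The lower bounds come from nonsingular matrices with only one negative eigenvalue.

\subsection{Bounding $\norm{x_k}$}

\begin{theorem}\label{thm:xk}
If $A$ is symmetric and $Ax=b$ is consistent, then $\norm{x_k}\le1.46\norm{\xstar}$ for
all $k$. However, for every $C>0$ there is a nonsingular symmetric system of order $3$ for
which $\norm{x_1}>C\norm{x_2}$.
\end{theorem}

\section{Summary}

The monotonic behavior of \MINARES does not depend on definiteness, provided it is
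measured by $E_p$. Each of the three norms shown in \cite{MOS} to decrease on positive
definite systems has an equivalent counterpart that decreases on all symmetric systems
(for the residual, after removal of the constant part $\rstar$). No such counterpart exists
for the increase of $\norm{x_k}$.

The Euclidean error never exceeds $1.55$ times an earlier error. The best such constant
lies in $(1.48,\,1.55]$, and we have not determined it exactly. All of our results assume
exact arithmetic.

\appendix

\section{Proofs}\label{app:proofs}

We use repeatedly that $\E\,e^{z\tau X}=(1-z\tau)^{-1}$ for real $\tau$ and
$\operatorname{Re}(z\tau)<1$. We call $\int e^{zy}d\mu(y)$, for imaginary $z$, the
\emph{transform} of a finite signed measure $\mu$. The transform determines $\mu$. All
measures below have finite moments of every order.

\begin{proof}[Proof of Lemma~\ref{lem:lagrange}]
The Lagrange polynomial of degree $d$ for the node $\lambda_i$ has value $\ell_i$ at $0$.
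Hence \eqref{eq:kernel} gives $\nu_iq_d(\lambda_i)=\rho_d\ell_i$, and
\[
  \rho_d=\sum_i\nu_iq_d(\lambda_i)^2=\rho_d^2\sum_i\omega_i .
\]
Since $\rho_d>0$, the first claim follows. If $\rho_d=1$, then $\nu_i=\ell_i^2/\omega_i$,
$\nu_iq_d(\lambda_i)=\ell_i$ and $\nu_iq_d(\lambda_i)^2=\omega_i$, so \eqref{eq:spectral}
gives the three formulas. The last claim follows by comparing transforms, using the
partial fraction expansion
$\prod_i(1-z/\lambda_i)^{-1}=\sum_i\ell_i(1-z/\lambda_i)^{-1}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ratio}]
Let $G_k$ be the compression of $A^\dagger$ to $\mathcal L_k$, that is, $A^\dagger$
followed by orthogonal projection onto $\mathcal L_k$. It is a symmetric operator on
$\mathcal L_k$. Write $q_k(\lambda)=1+\sum_{i=1}^ka_i\lambda^i$. Then
\[
  G_kA^is_0=A^{i-1}s_0\quad(2\le i\le k),\qquad
  G_kAs_0=s_0-s_k=-\sum_{i=1}^ka_iA^is_0 .
\]
In the basis $A^ks_0,\dots,As_0$, the operator $G_k$ is therefore the companion matrix of
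$\tau^k+a_1\tau^{k-1}+\dots+a_k$. Hence $q_k(z)=\det(I-zG_k)$, which has only real zeros.

Let $w\in\mathcal L_k$ be a unit vector orthogonal to $\mathcal L_{k-1}$. Since $G_{k-1}$
is the compression of $G_k$ to $\mathcal L_{k-1}$, Cramer's rule gives
$h_k(z)=w^T(I-zG_k)^{-1}w$. Let $T_k$ equal each eigenvalue of $G_k$ with probability
equal to the squared norm of the component of $w$ in that eigenspace. Then
$h_k(z)=\E(1-zT_k)^{-1}$ and $\E\,T_k=h_k'(0)=t_k-t_{k-1}$. If $A$ is positive
semidefinite, $G_k$ is positive definite because $\mathcal L_k\subset\range(A)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:convolution}]
Fix an imaginary $z$, and note that no $q_k$ vanishes there. The transform of $\eta_k$ is
$h_k=h_k(z)$, and that of $\mu_{j,k}$ is
\[
  M_{j,k}=\int\frac{\lambda\,q_j(\lambda)q_k(\lambda)}{\lambda-z}\,d\nu .
\]
The polynomial
\[
  f_j(\lambda)=\lambda\,\frac{q_j(\lambda)-q_j(z)}{\lambda-z}
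\]
has degree at most $j$ and vanishes at $0$. For $j\le k$, \eqref{eq:kernel} gives
$\int f_jq_k\,d\nu=0$, that is,
\begin{equation}\label{eq:Mjk}
  M_{j,k}=q_j(z)M_{0,k}.
\end{equation}
Thus $M_{j,k}=\bigl(q_j(z)/q_k(z)\bigr)M_{k,k}=h_{j+1}\cdots h_kM_{k,k}$, which is
\eqref{eq:cross}.

The coefficients of $\lambda^k$ in $f_k$ and $q_k$ agree. So $f_k-q_k$ has degree at most
$k-1$, and its value at $0$ is $-1$. Two applications of \eqref{eq:kernel} give
\[
  \int f_kq_{k-1}\,d\nu=\int(f_k-q_k)q_{k-1}\,d\nu+\int q_{k-1}q_k\,d\nu
  =-\rho_{k-1}+\rho_k .
\]
The left side is $M_{k-1,k}-q_k(z)M_{0,k-1}$, which by \eqref{eq:Mjk} equals
$h_kM_{k,k}-M_{k-1,k-1}/h_k$. Therefore
\[
  M_{k-1,k-1}=h_k^2M_{k,k}+(\rho_{k-1}-\rho_k)h_k ,
\]
which is \eqref{eq:step}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gp}]
Parts (a) and (b) follow from $X>0$, $\E X^p=\Gamma(p+1)$ and the binomial theorem. For
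$\gamma\ge0$, splitting the expectation at $X=\gamma$ gives
\[
  \psi(\gamma):=g_p(-\gamma)
  =e^{-\gamma}\Bigl(1+\frac1{\Gamma(p+1)}\int_0^\gamma y^pe^y\,dy\Bigr).
\]
Differentiating and then integrating by parts, we find
\[
  \psi'(\gamma)=\frac{\gamma^p}{\Gamma(p+1)}-\psi(\gamma)
  =e^{-\gamma}\Bigl(\frac1{\Gamma(p)}\int_0^\gamma y^{p-1}e^y\,dy-1\Bigr).
\]
The second expression shows that $\gamma_p$ minimizes $\psi$, and the first gives the
minimum value. With (a), this proves (c). For $p=2,3,4$ the equation for $\gamma_p$ reads
\[
  \gamma=1,\qquad (\gamma^2-2\gamma+2)e^\gamma=4,\qquad \gamma^3-3\gamma^2+6\gamma=6,
\]
respectively. The left sides are increasing, and substitution shows that $\gamma_3>1.3$
and $\gamma_4>1.596$. This gives (d).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:monotone}]
The function $\phi(y)=|y|^p/\Gamma(p+1)$ is convex and nonnegative, and
$\E\,\phi(X/\lambda+\gamma)=|\lambda|^{-p}g_p(\gamma\lambda)$. By \eqref{eq:spectral} and
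\eqref{eq:mu},
\begin{equation}\label{eq:moment}
  \int\phi(y+\gamma)\,d\mu_{j,k}(y)=\ip{\eps_j}{g_p(\gamma A)\eps_k}.
\end{equation}
If $\mu$ is a nonnegative measure and $\eta$ is a probability measure with mean $t$,
Jensen's inequality gives
\begin{equation}\label{eq:jensen}
  \int\phi(y+\gamma)\,d(\mu*\eta)(y)\ge\int\phi(y+\gamma+t)\,d\mu(y).
\end{equation}
Now integrate $\phi(y+\gamma)$ against \eqref{eq:step}, and apply \eqref{eq:jensen} with
$\mu=\mu_{k,k}$ and $\eta=\eta_k*\eta_k$. The result is
\begin{equation}\label{eq:onestep}
\begin{split}
  \ip{\eps_{k-1}}{g_p(\gamma A)\eps_{k-1}}
  \ge{}&\ip{\eps_k}{g_p\bigl((\gamma+2t_k-2t_{k-1})A\bigr)\eps_k}\\
       &+(\rho_{k-1}-\rho_k)\,\E\,\phi(T_kX+\gamma).
\end{split}
\end{equation}
The last term is nonnegative. Applying \eqref{eq:onestep} successively at steps
$j+1,\dots,k$ proves (a).

Choosing $\gamma$ to minimize the left side of \eqref{eq:onestep} gives
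$E_p(\eps_{k-1})\ge E_p(\eps_k)$. If $x_k\ne x_{k-1}$, then $q_k\ne q_{k-1}$, so
$\rho_k<\rho_{k-1}$ by uniqueness of the minimizer. Also $h_k\not\equiv1$, so $T_k\ne0$
with positive probability and $T_kX$ is not constant. The last term of \eqref{eq:onestep}
is then positive. This proves (b), and (c) follows from (b) and \eqref{eq:equiv}.

For (d), take $\gamma=0$ in (a) and use Lemma~\ref{lem:gp}(a). If $A$ is positive
semidefinite, then $t_k\ge t_j$ by Lemma~\ref{lem:ratio}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:inner}]
The case $j=k$ is immediate. For $j<k$, integrate $\phi$ against \eqref{eq:cross}. The
measure $\eta_{j+1}*\dots*\eta_k$ has mean $t_k-t_j$, so \eqref{eq:moment} and
\eqref{eq:jensen} give the first inequality. The second holds because $g_p\ge\kappa_p$.

To see that $\kappa_p$ is optimal, apply Lemma~\ref{lem:lagrange} with $\lambda_0=1$ and
distinct $\lambda_1,\dots,\lambda_d$ in $[-d/\gamma_p-1,\,-d/\gamma_p]$. With
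$Y_d=\sum_{i=1}^dX_i/\lambda_i$, the lemma gives
\[
  \ip{\eps_0}{\eps_d}=\sum_i\ell_i\,\E\,\phi(X/\lambda_i)=\E\,\phi(X_0+Y_d).
\]
This does not depend on the $\omega_i$, while $\norm{\eps_d}_{(p)}\to1$ as
$\omega_0\to1$. Now $-Y_d/\gamma_p$ lies between $(X_1+\dots+X_d)/(d+\gamma_p)$ and
$(X_1+\dots+X_d)/d$. By the law of large numbers, $Y_d\to-\gamma_p$ in $L^p$ as
$d\to\infty$. Hence $\E\,\phi(X_0+Y_d)\to g_p(-\gamma_p)=\kappa_p$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:reduction}]
Let $S_d$ be the supremum in \eqref{eq:Cd}. Lemma~\ref{lem:lagrange} gives $S_d\le C_d^2$.

Given admissible $\lambda_i$ and $\omega_i$, append a large node $\lambda_{d+1}=\Lambda$
with $\omega_{d+1}=1/\Lambda$, and multiply the other $\omega_i$ by $1-1/\Lambda$. As
$\Lambda\to\infty$, the old $\ell_i$ are recovered and the new terms in both sums tend to
zero. Hence $S_{d+1}\ge S_d$. The choice $(\lambda_0,\lambda_1)=(-3,7)$ and
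$(\omega_0,\omega_1)=(0.95,0.05)$ gives
\begin{equation}\label{eq:S1}
  S_d\ge S_1\ge\frac{0.95+0.05\,(3/7)^4}{0.49/0.95+1.8\,(3/7)^4}>1.65075>1.2848^2>\tfrac32 .
\end{equation}
It remains to show that $\norm{\eps_k}^2\le S_d\norm{\eps_j}^2$ when $k=j+d$. We may
assume $k<m$, since $\eps_m=0$.

\emph{The case $j=0$.} Keep the nodes and the polynomial $q=q_d$ fixed, and consider all
nonnegative weights $\nu'$ such that
\[
  \int\lambda^{-4}d\nu'=1,\qquad \int\lambda^iq\,d\nu'=0\quad(1\le i\le d).
\]
They form a compact polytope that contains $\nu/\norm{\eps_0}^2$. The linear function
$\int\lambda^{-4}q^2d\nu'$ is maximized at a vertex $\nu'$, which has at most $d+1$
nonzero weights. The maximum is at least $\norm{\eps_d}^2/\norm{\eps_0}^2>0$. Since $q$
satisfies the normal equations for $\nu'$, it minimizes $\int q^2d\nu'$ among polynomials
of degree at most $d$ with value $1$ at $0$. That minimum is positive, so $\nu'$ has
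exactly $d+1$ nonzero weights. After rescaling $\nu'$, Lemma~\ref{lem:lagrange} shows that
the maximum is at most $S_d$.

\emph{The case $j\ge1$: a compressed problem.} We work in $\mathcal K_m(A,s_0)$, where $A$
has an inverse $G$, and we scale $b$ so that $\norm{s_j}=1$. Let $\mathcal N$ be the
orthogonal complement of $\mathcal L_j$ in this space, and $P$ the orthogonal projector
onto $\mathcal N$. Then $Ps_0=s_j$ and $s_k\in\mathcal N$. For $i\ge1$,
\begin{equation}\label{eq:shift}
  G\mathcal L_i\subset\mathcal L_{i-1}+\Span\{s_0\}.
\end{equation}
In particular $PG\mathcal L_j\subset\Span\{s_j\}$. With respect to
$\mathcal L_j\oplus\mathcal N$ we therefore have
\[
  G=\bmat{G_j & us_j^T\\ s_ju^T & B}
\]
for some $u\in\mathcal L_j$ and a symmetric operator $B$ on $\mathcal N$.

We may assume that $B$ is nonsingular. Indeed, if $Bv=0$ with $v\ne0$, then $w=Gv$ is a
nonzero vector in $\mathcal L_j$ with $Aw\perp\mathcal L_j$. The matrix
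$\bigl(\int\lambda^{1+i+l}d\nu\bigr)_{i,l=1}^j$ is then singular. Its determinant is a
polynomial in the weights, and a Vandermonde factorization shows that it is nonzero when
exactly $j$ weights are nonzero. It is thus nonzero for a dense set of positive weights.
Since $\norm{\eps_j}$ and $\norm{\eps_k}$ depend continuously on positive weights, it is
enough to treat that set.

Let $\mathcal M_i=\mathcal L_{j+i}\cap\mathcal N=P\mathcal L_{j+i}$, which has dimension
$i$. By \eqref{eq:shift}, $B\mathcal M_i\subset\mathcal M_{i-1}+\Span\{s_j\}$. Induction
and a dimension count give
\[
  \mathcal M_d=\Span\{B^{-1}s_j,\dots,B^{-d}s_j\}.
\]
Also, $s_j-s_k$ is the projection of $s_j$ onto $\mathcal M_d$. So for \MINARES applied to
the matrix $B^{-1}$ and right-hand side $Bs_j$, the residuals at iterations $0$ and $d$
are $Bs_j$ and $Bs_k$, and the errors are $B^2s_j$ and $B^2s_k$. The case $j=0$ and
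Theorem~\ref{thm:monotone}(c) with $p=2$ give
\begin{equation}\label{eq:compressed}
  \norm{B^2s_k}^2\le S_d\norm{B^2s_j}^2,\qquad \norm{Bs_k}\le\sqrt2\,\norm{Bs_j}.
\end{equation}

\emph{The case $j\ge1$: comparison with the original problem.} By \eqref{eq:kernel},
$\sigma:=s_j^Ts_k=\norm{s_k}^2\in(0,1]$. Put
\[
  U=\norm{u}^2,\quad \theta=\norm{Bs_j},\quad y=G_ju+(s_j^TBs_j)u,\quad
  \delta=(Bs_j)^T(s_k-\sigma s_j).
\]
Block multiplication gives
\[
  \eps_j=G^2s_j=\bmat{y\\ B^2s_j+Us_j},\qquad
  \eps_k=G^2s_k=\bmat{\sigma y+\delta u\\ B^2s_k+\sigma Us_j},
\]
and so
\[
  \norm{\eps_j}^2=\norm{B^2s_j}^2+\Delta,\qquad \Delta:=\norm{y}^2+2U\theta^2+U^2 .
\]
Because $\norm{s_k-\sigma s_j}^2=\sigma(1-\sigma)$, we have
$\delta^2\le(1-\sigma)\theta^2$. We also have
$\norm{\sigma y+\delta u}^2\le\frac32\norm{y}^2+3\delta^2U$, and
$s_j^TB^2s_k\le\sqrt2\,\theta^2$ by \eqref{eq:compressed}. Therefore
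\begin{align*}
  \norm{\eps_k}^2
  &\le\norm{B^2s_k}^2+\tfrac32\norm{y}^2
      +\bigl(3(1-\sigma)+2\sqrt2\,\sigma\bigr)U\theta^2+U^2\\
  &\le S_d\norm{B^2s_j}^2+\tfrac32\Delta
   \le S_d\norm{\eps_j}^2,
\end{align*}
where we used $2\sqrt2<3$, \eqref{eq:compressed} and \eqref{eq:S1}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:growth}]
\emph{One iteration.} The lower bound is \eqref{eq:S1}. For the upper bound,
Theorem~\ref{thm:reduction} and Lemma~\ref{lem:lagrange} allow us to take $j=0$. If
$t_1=0$, then $\eps_1=\eps_0$. Otherwise we replace $A$ by $t_1A$, which preserves
$\norm{\eps_1}/\norm{\eps_0}$ and makes $q_1(\lambda)=1-\lambda$. Since
$\int\lambda(1-\lambda)\,d\nu=0$,
\[
  \norm{\eps_1}^2=\int f(\lambda)\lambda^{-4}d\nu\le(\max f)\,\norm{\eps_0}^2,
  \qquad f(\lambda):=(1-\lambda)^2+24.22\,\lambda^5(1-\lambda).
\]
By Descartes' rule of signs, $f'$ has at most three real zeros, so $f$ has at most two
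local maxima. The derivative changes from positive to negative in $[-0.3540,-0.3539]$ and
in $[0.8283,0.8284]$. On these intervals $|f'|<0.01$, and $f(-0.354)<1.65101$ and
$f(0.8283)<1.65086$. As $f\to-\infty$ at $\pm\infty$, we conclude that
$\max f<1.6511<1.285^2$.

\emph{The upper bound for all $d$.} Let $N$ and $D$ be the numerator and denominator in
\eqref{eq:Cd}. Their ratio is unchanged if all nodes are multiplied by a nonzero real
number. We may therefore assume that $\lambda_0=-a$ and $|\lambda_i|\ge a$ for all $i$,
where $a=1.16$. Let
\[
  Y=\sum_{i\ge1}X_i/\lambda_i,\qquad Z=Y-X_0/a .
\]
Every other negative node is less than $-a$, so
$\E\,e^{-aY}=\prod_{i\ge1}(1+a/\lambda_i)^{-1}=\ell_0$. The density of $Z$ at $y\in\R$ is
\[
  \E\bigl[ae^{-a(Y-y)}\mathbf 1_{Y>y}\bigr]\le a\ell_0e^{ay}.
\]
By Lemma~\ref{lem:lagrange}, this density equals
$\sum_{\lambda_i>0}\ell_i\lambda_ie^{-\lambda_iy}$ for $y>0$. Fix $\alpha>0$. We integrate
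the bound over $y<\alpha$ and the exact formula over $y>\alpha$, and we also compare the
two at $y=\alpha$. This gives
\[
  1\le\ell_0e^{a\alpha}+\sum_{\lambda_i>0}\ell_ie^{-\alpha\lambda_i},\qquad
  0\le a\ell_0e^{a\alpha}-\sum_{\lambda_i>0}\ell_i\lambda_ie^{-\alpha\lambda_i}.
\]
Adding $\beta\ge0$ times the second inequality to the first yields
\begin{equation}\label{eq:certificate}
  1\le\ell_0Q(\lambda_0)+\sum_{\lambda_i>0}\ell_iQ(\lambda_i),
  \qquad Q(\lambda):=(1-\beta\lambda)e^{-\alpha\lambda}.
\end{equation}
Take $\alpha=0.265$ and $\beta=0.113$, and let $F(\lambda)=\lambda^2Q(\lambda)$ and
$H(\lambda)=3.1\sqrt{1-\lambda^{-4}}$. We claim that $|F|\le H$ at $-a$ and on
$[a,\infty)$. First, $0<F(-a)<2.07<H(-a)$. Next, the positive critical points of $F$ solve
$\alpha\beta\lambda^2-(\alpha+3\beta)\lambda+2=0$. They are $4.175\ldots$ and
$15.99\ldots$, where $F$ equals $3.045\ldots$ and $-2.980\ldots$, and $F\to0$ at
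$+\infty$. Thus $F$ is nonnegative and increasing on $[0,3]$, and $|F|<3.05$ on
$[0,\infty)$. Since $H$ is increasing on $[a,\infty)$, the claim follows from
\[
  F(1.5)<1.26<H(a),\qquad F(3)<2.69<2.77<H(1.5),\qquad 3.05<3.08<H(3).
\]
Finally, the arithmetic-geometric mean inequality, the claim and \eqref{eq:certificate}
give
\[
  1.55^2D+1-N
  =\sum_i\Bigl(\frac{1.55^2\,\ell_i^2}{\omega_i\lambda_i^4}
               +\omega_i(1-\lambda_i^{-4})\Bigr)
  \ge\sum_i|\ell_i|\,\frac{H(\lambda_i)}{\lambda_i^2}\ge1 .
\]
Hence $N\le1.55^2D$.

\emph{The lower bound for large $d$.} Take $\lambda_0=-9/16$ and $\lambda_i=i^2+1$ for
$1\le i\le d$. By the product formula for $\sinh$,
\[
  \ell_0=\prod_{i=1}^d\frac{i^2+1}{i^2+25/16}\ \longrightarrow\
  \frac{5\sinh\pi}{4\sinh(5\pi/4)}=0.5690\ldots,
\]
so $\ell_0<0.57$ for large $d$. For $1\le i\le d$, extending the product in
\eqref{eq:ell} to all $l>d$ adds only factors greater than $1$. The product formula for
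$\sin$ gives $\prod_{l\ge1,\,l\ne i}|1-i^2/l^2|=\frac12$, and hence
\[
  |\ell_i|\le\frac{9/16}{i^2+25/16}\cdot\frac{2i^2}{i^2+1}\cdot\frac{\sinh\pi}{\pi}.
\]
It follows that
\[
  L:=\sum_{i=1}^d|\ell_i|\frac{\lambda_0^2}{\lambda_i^2}
  \le\frac{2\sinh\pi}{\pi}\Bigl(\frac9{16}\Bigr)^3
     \sum_{i\ge1}\frac{i^2}{(i^2+25/16)(i^2+1)^3}
  <1.3086\cdot0.05574<0.073,
\]
where the terms with $i\ge4$ were bounded by $i^{-6}$. Choose $\omega_0=0.92$ and
$\omega_i=0.08\,|\ell_i|\lambda_0^2/(L\lambda_i^2)$ for $i\ge1$. For large $d$,
\[
  \frac ND\ge\frac{0.92}{\ell_0^2/0.92+L^2/0.08}
  >\frac{0.92}{0.57^2/0.92+0.073^2/0.08}>2.191>1.48^2 . \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:xk}]
For a consistent system, $x_k=\eps_0-\eps_k$ and $\eps_0=\xstar$. By
Theorems~\ref{thm:inner} and~\ref{thm:growth} and Lemma~\ref{lem:gp}(d),
\[
  \norm{x_k}^2\le\norm{\eps_0}^2+(1-2\kappa_4)\norm{\eps_k}^2
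  \le(1+0.46\cdot1.55^2)\norm{\xstar}^2\le1.46^2\norm{\xstar}^2 .
\]
Now let $A=\operatorname{diag}(-1,1,\delta)$ and $b=(1,2,\xi)$. When $\delta=0$ we have
$x_1=\frac35b$ and $x_2=Ab=(-1,2,0)$, so $\norm{x_1}>C\norm{x_2}$ for large $\xi$. Fix
such a $\xi$. The vectors $A^2b$ and $A^3b$ are independent at $\delta=0$, so $x_1$ and
$x_2$ are continuous in $\delta$ there. The inequality therefore persists for small
$\delta\ne0$.
\end{proof}

\end{document}
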